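# Viscosity solutions of the Bellman equation for the Reflected Brachystochrone Problem with a rough mirror

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar minimum time problem with speed $|y-g(x)|^\alpha$, where $0<\alpha<1$ and $g$ is continuous with at most linear growth. The case $\alpha=1/2$, $g\equiv0$ is Sussmann's Reflected Brachystochrone Problem. We ask how rough the mirror $y=g(x)$ can be if the value function is to remain the only viscosity solution of the Bellman equation that is continuous, bounded below, and zero on the target. Let $\omega$ be a modulus of continuity with $\omega(r)^{2-\alpha}/r$ nonincreasing. We prove that uniqueness holds for all mirrors with modulus $\omega$ and all closed targets if and only if
$$\int_0^1\Big(\frac{r}{\omega(r)^{2-\alpha}}\Big)^{2/\alpha}\frac{dr}{r}=\infty .$$
For $\alpha=1/2$, the modulus $r^{2/3}\log^\gamma(1/r)$ therefore guarantees uniqueness exactly when $\gamma\le1/6$. If $g$ is a fractional Brownian motion, then almost surely uniqueness holds for all targets if and only if the Hurst index is at least $1/(2-\alpha)$.

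## 1. Introduction

This paper concerns uniqueness of viscosity solutions of Hamilton–Jacobi–Bellman equations (HJBE's) for exit time problems with non-Lipschitz dynamics. Malisoff [11] proved a uniqueness theorem for such problems under a condition called coercive transience. Roughly, trajectories must be able to leave the non-Lipschitz set immediately at no extra cost. His main example is Sussmann's Reflected Brachystochrone Problem (RBP), in which a particle moves with speed at most $\sqrt{|y|}$. He checks transience by reflecting trajectories in the $x$-axis and replacing them by cycloids.

We replace the $x$-axis by a graph $y=g(x)$, which we call the mirror, and the speed by $\sqrt{|y-g(x)|}$. The symmetry and the cycloids are lost, but every hypothesis of Malisoff's theorem other than transience still holds (cf. Rem. 5.2). *How rough can the mirror be before uniqueness fails?*

For moduli $\omega$ with $\omega(r)r^{-2/3}$ nonincreasing, we show that all mirrors with modulus $\omega$ give uniqueness exactly when
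$$\int_0^1\frac{r^3}{\omega(r)^6}\,dr=\infty .$$
If the integral converges, a single periodic mirror gives a continuum of solutions for every compact target. We also find the critical Hurst index for fractional Brownian mirrors, and we show that the critical case has uniqueness.

It has long been known that merely continuous coefficients can destroy uniqueness for Hamilton–Jacobi equations (cf. [4]). For uniqueness theorems for degenerate eikonal equations, see [2, 11, 12], and see [13] for refraction indices that jump across Lipschitz hypersurfaces. In our problem the refraction index is infinite on a curve that need not be rectifiable.

The closest methods come from the theory of removable sets. Using the criterion of Jones and Smirnov [8], Tecu [14] showed that Hölder graphs with exponent above $q/(2q-1)$ are removable for continuous $W^{1,q}$ functions. Following Kaufman [9], he gave counterexamples below that exponent. Removability at the exponent itself is reported by Liu in [10], and the Brownian graph is treated in [5, 10].

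Together with our Proposition 3.3, these results give uniqueness for the RBP when the Hölder exponent of $g$ exceeds $2/3$. They do not reach the exponent $2/3$, since the gradient of a solution is not square integrable near the mirror. Counterexamples, on the other hand, must satisfy a pointwise gradient bound, which is stronger than the integral bounds required in those papers. Our positive result rests on an estimate at the local extrema of $g$. Our counterexamples take from [9, 14] the idea of repeatedly splitting a profile by partitions of unity, which was adapted to Brownian motion in [5]. To reach the exact integral test, we use a nonuniform splitting into infinitely many pieces.

Section 2 states the main result. Section 3 describes the set of solutions for an arbitrary mirror and gives a method for producing extra solutions. The main result is proved in Section 4 and specialized to the RBP in Section 5. Section 6 treats random mirrors and more general dynamics.

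## 2. Notation, definitions, and statement of main result

Fix $\alpha\in(0,1)$, and set $\beta=1-\alpha$ and $p=2-\alpha$. Unless we say otherwise, $C$ denotes constants depending only on $\alpha$. We write $|I|$ for the length of an interval, and $\operatorname{osc}_Ig=\max_Ig-\min_Ig$.

A *mirror* is a continuous function $g:\mathbb R\to\mathbb R$ with at most linear growth. Its graph is $\Gamma$, and
$$c(z)=|y-g(x)|^\alpha\qquad\text{for } z=(x,y).$$
A *trajectory* is an absolutely continuous $\phi$ with $|\dot\phi|\le c(\phi)$ a.e. Let $T(z,z')$ be the infimal time in which a trajectory goes from $z$ to $z'$. By reparametrization, $T(z,z')$ is the infimum of $\int ds/c$ over rectifiable curves joining the two points, where $1/0=+\infty$.

A *target* is a nonempty closed set $\mathcal T\subseteq\mathbb R^2$. The value function is $v(z)=\inf_{z'\in\mathcal T}T(z,z')$, and the HJBE is
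$$c(z)\,|Dw(z)|-1=0\quad\text{on }\mathbb R^2\setminus\mathcal T. \tag{2.1}$$
By a *solution* we always mean a viscosity solution of (2.1) (cf. [2]) that satisfies the side conditions of [11]:

(SC) $\;w\in C(\mathbb R^2)$, $\;w\equiv0$ on $\mathcal T$, and $w$ is bounded below.

An *admissible modulus* is an increasing homeomorphism $\omega$ of $[0,\infty)$ for which $\omega(r)r^{-1/p}$ is nonincreasing. We say that $g$ *has modulus* $\omega$ if $|g(x)-g(x')|\le\omega(|x-x'|)$ for all $x,x'$.

**Theorem 2.1.** *Let $\omega$ be an admissible modulus, and consider the condition*
$$\int_0^1\Big(\frac{r}{\omega(r)^{p}}\Big)^{2/\alpha}\frac{dr}{r}=\infty. \tag{2.2}$$

1. *If (2.2) holds, then for every mirror with modulus $\omega$ and every target, $v$ is the unique solution.*
2. *If (2.2) fails, then there is a periodic mirror with modulus $\omega$ for which every compact target admits a continuum of solutions.*

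**Remark 2.2.** Put $\psi=\omega^{-1}$ and $\kappa(h)=\psi(h)h^{-p}$. Admissibility says that $\kappa$ is nondecreasing. With $q=2/\alpha$, Fubini's theorem gives
$$\int_0^1\kappa(h)^q\,\frac{dh}h=\frac1p\int_0^{\psi(1)}r^{q-1}\big(\omega(r)^{-pq}-1\big)\,dr.$$
Hence (2.2) is equivalent to
$$\int_0^1\kappa(h)^{2/\alpha}\,\frac{dh}{h}=\infty. \tag{2.3}$$

## 3. Main lemmas

In this section the mirror is arbitrary. Let $\mathcal S$ be the set of $u\in C(\mathbb R^2)$ such that
$$|u(z)-u(z')|\le\int_{[z,z']}\frac{ds}{c}\quad\text{for each segment }[z,z']\text{ that misses }\Gamma. \tag{3.1}$$
On open sets where $c>0$, the following are equivalent (cf. [2], Chap. II): the inequality (3.1); local Lipschitz continuity with $c|Du|\le1$ a.e.; and the viscosity inequality $c|Du|\le1$. On $\Gamma$ the viscosity inequality is automatic. Thus $\mathcal S$ is the set of continuous subsolutions on $\mathbb R^2$. It is closed under maxima and minima.

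Every solution belongs to $\mathcal S$. Indeed, if a segment in (3.1) meets $\mathcal T$, we apply the inequality before its first point and after its last point in $\mathcal T$.

**Lemma 3.1.** *Let $z=(x,y)$, $z'=(x',y')$, and $u\in\mathcal S$. Then*
$$T(z,z')\le C|z-z'|^\beta,\qquad |u(z)-u(z')|\le C\big(|z-z'|+\operatorname{osc}_{[x,x']}g\big)^\beta .$$
*Moreover, (3.1) holds for all vertical segments.*

*Proof.* On a vertical segment of length $r$ we have $\int ds/c\le Cr^\beta$. In particular, $1/c\in L^1_{\rm loc}(\mathbb R^2)$. Let $r=|z-z'|$. By Fubini's theorem, some vertical translate of $[z,z']$ by at most $r$ has $\int ds/c\le Cr^\beta$. This gives the first estimate.

A vertical line meets $\Gamma$ once, so the last assertion follows from the continuity of $u$.

Now let $r=|z-z'|+\operatorname{osc}_{[x,x']}g$. Some $y''\in[y-2r,y+2r]$ is at distance at least $r$ from $g([x,x'])$. Apply (3.1) along the polygonal path $z,(x,y''),(x',y''),z'$. ∎

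**Lemma 3.2.** *For $u\in\mathcal S$, the following are equivalent:*

(a) *$|u(z)-u(z')|\le T(z,z')$ for all $z,z'$.*

(b) *For all $a<b$, we have $|u(b,y)-u(a,y)|\le\int_a^b dx/c(x,y)$ for a.e. $y$.*

(c) *$u\in W^{1,1}_{\rm loc}(\mathbb R^2)$.*

*Proof.* Clearly (a) implies (b). Assume (b). Using rational $a,b$ and continuity, we see that $u$ is locally absolutely continuous on almost every horizontal line. The same holds on every vertical line. Both partial derivatives are bounded by $1/c$, so (c) holds.

Assume (c). Since $\Gamma$ is a null set, the weak gradient satisfies $|Du|\le1/c$. Set
$$u_\delta(x,y)=\frac1{2\delta}\int_{-\delta}^{\delta}u(x,y+s)\,ds,\qquad k_\delta(t)=\frac1{2\delta}\int_{-\delta}^{\delta}|t+s|^{-\alpha}ds .$$
Then $|Du_\delta|\le k_\delta(y-g(x))$, and the right side is bounded and continuous. Hence $|u_\delta(z)-u_\delta(z')|\le\int k_\delta(y-g(x))\,ds$ along every rectifiable curve from $z$ to $z'$.

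Considering $|t|\ge2\delta$ and $|t|<2\delta$ separately gives $k_\delta(t)\le C|t|^{-\alpha}$. Also, $k_\delta(t)\to|t|^{-\alpha}$ as $\delta\downarrow 0$. Dominated convergence along curves with $\int ds/c<\infty$ gives (a). ∎

**Proposition 3.3.** *For every mirror and every target, $v$ is the least solution, and it is the only solution in $W^{1,1}_{\rm loc}(\mathbb R^2)$. The greatest solution is*
$$\bar v=\sup\{u\in\mathcal S:\ u\le0\text{ on }\mathcal T\}.$$

*Proof.* Let $\mathcal C$ be the class in this supremum. It is locally equicontinuous by Lemma 3.1, so $\bar v$ is finite and belongs to $\mathcal C$. By Lemma 3.2, $v$ is the largest member of $\mathcal C\cap W^{1,1}_{\rm loc}$. Since $0\le v\le\bar v$, both functions satisfy (SC).

They are supersolutions by the usual Perron argument (cf. [7]). Let $w$ be either one. Suppose $\varphi\in C^1$ touches $w$ from below at $z_0\notin\mathcal T$ and $c(z_0)|D\varphi(z_0)|<1$. For small $r$, replace $w$ on $B_r(z_0)$ by $\max\{w,\ \varphi+r^2/2-|z-z_0|^2\}$. The result lies in the same class as $w$ and is larger at $z_0$, a contradiction. Thus $v$ and $\bar v$ are solutions.

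Now let $w$ be any solution. Then $w\le\bar v$, and $w\le v$ if $w\in W^{1,1}_{\rm loc}$. It remains to show that $w\ge v$ (cf. [11], Sect. 4, for another argument).

Fix $z_0$ and $n\ge2$, and put $\lambda=1-1/n$. Let $T_n$ be the travel time for the speed $c_n=c+1/n$. It is a complete metric, by the growth condition on $g$. Ekeland's principle [6] gives a point $z_n$ with
$$w(z_n)+\lambda T_n(z_0,z_n)\le w(z_0),\qquad w\ge w(z_n)-\lambda T_n(\cdot,z_n).$$
Therefore $w(z)+|z-z_n|/c_n(z_n)$ has a strict local minimum at $z_n$.

Suppose $z_n\notin\mathcal T$. Replace $|z-z_n|$ by $(|z-z_n|^2+\varepsilon)^{1/2}$, apply the supersolution inequality at a nearby minimum point, and let $\varepsilon\downarrow0$. This gives $c(z_n)\ge c_n(z_n)$, which is false.

So $z_n\in\mathcal T$, and there are curves with $|\dot\phi_n|\le c_n(\phi_n)$ that go from $z_0$ to $\mathcal T$ in time at most $w(z_0)+o(1)$. By Gronwall's inequality and the Ascoli–Arzelà theorem, a subsequence converges to a trajectory that reaches $\mathcal T$ by time $w(z_0)$. ∎

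We write $\operatorname{diam}_T$ for the diameter in the metric $T$.

**Lemma 3.4.** *Suppose $u\in\mathcal S$ vanishes outside a compact rectangle $\Pi$, and $\max u>\operatorname{diam}_T\Pi$. Then each target disjoint from $\Pi$ admits a continuum of solutions.*

*Proof.* Let $\tilde u=\max\{v,\ u+\min_\Pi v\}$ on $\Pi$, and $\tilde u=v$ elsewhere. Then $\tilde u\in\mathcal S$, $\tilde u=0$ on $\mathcal T$, and $\tilde u>v$ at a maximum point $z$ of $u$. Hence $\bar v(z)>v(z)$.

For $0\le\lambda\le\bar v(z)-v(z)$, the functions $\min\{\bar v,v+\lambda\}$ are distinct, lie in $\mathcal S$, and satisfy (SC). As minima of supersolutions, they are supersolutions. ∎

The next lemma produces such functions $u$. It is an abstract form of the splitting procedure of [9, 14], with a pointwise bound on the derivative.

Let $G\in C(\mathbb R)$, and consider a countable tree with root $O$. We write $R\prec Q$ if $R$ is a child of $Q$. Suppose each node $Q$ carries nondegenerate compact intervals $I_Q$ and $J_Q\supseteq G(I_Q)$, and a continuous function $\rho_Q\ge0$ on $\mathbb R$ that vanishes off $J_Q$. Set
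$$h_Q=|J_Q|,\qquad\theta_Q(s)=\frac{|I_Q\cap(-\infty,s]|}{|I_Q|},\qquad F_Q(s,y)=\sum_{R\prec Q}\theta_R(s)\rho_R(y).$$

**Lemma 3.5.** *Assume that there is an $M>0$ such that the following hold for every $Q$:*

(C1) *The intervals $I_R$, $R\prec Q$, are nonoverlapping subsets of $I_Q$. Moreover, $h_R\le h_Q/2$ and $\rho_Q=\sum_{R\prec Q}\rho_R$.*

(C2) *For each $s\in\mathbb R$, the function $F_Q(s,\cdot)$ is Lipschitz, and a.e.*
$$|\partial_yF_Q(s,\cdot)|\le M\Big(h_Q^{-\alpha}+\sum_{R\prec Q,\ s\in I_R}h_R^{-\alpha}\mathbf 1_{J_R}\Big).$$

*Then there is a $u\in C(\mathbb R^2)$ that vanishes outside $I_O\times J_O$, has $\max u\ge\max\rho_O/(CM)$, and satisfies:*

(i) *$u(s,y)=u(s',y)$ whenever $y\notin G([s,s'])$.*

(ii) *$u(s,\cdot)$ is locally Lipschitz off the point $G(s)$, with $|\partial_yu|\le|y-G(s)|^{-\alpha}$.*

*In particular, $u\in\mathcal S$ if $G=g$.*

*Proof.* Let $U_n(s,y)=\sum\theta_Q(s)\rho_Q(y)$, summed over generation $n$. The corresponding series $\sum\rho_Q=\rho_O$ converges uniformly by Dini's theorem. So $U_n$ is continuous and $0\le U_n\le\rho_O$.

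Taking $s$ large in (C2) gives $|\rho_Q'|\le Mh_Q^{-\alpha}$, whence $0\le F_Q\le\rho_Q\le Mh_Q^\beta$. The difference $U_{n+1}-U_n$ is the sum of $F_Q-\theta_Q\rho_Q$ over generation $n$. Each term vanishes unless $s$ is interior to $I_Q$ and $y\in J_Q$. Hence $U_n$ converges uniformly to a function $U$, and
$$|\partial_yU_n(s,y)|\le3M\sum_{Q:\ s\in I_Q}h_Q^{-\alpha}\mathbf 1_{J_Q}(y)\le CM|y-G(s)|^{-\alpha}.$$
For the last inequality, note that the nodes with $s\in I_Q$ form at most two chains. Along each chain $h_Q$ decreases geometrically, and only nodes with $h_Q\ge|y-G(s)|$ contribute.

A node contributes to $U_n(s',y)-U_n(s,y)$ only if $J_Q$ contains $y$ and meets $G([s,s'])$. Since $h_Q\le2^{-n}h_O$, the limit $U$ satisfies (i).

Finally, $U=0$ to the left of $I_O$ and $U=\rho_O$ to its right. For $s\in I_O$ we have $|\rho_O'(y)|\le M|y-G(s)|^{-\alpha}$. The function $\min\{U,\rho_O-U\}$ has maximum $\frac12\max\rho_O$ by the intermediate value theorem, and dividing it by $CM$ gives $u$. ∎

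## 4. Proof of Theorem 2.1

### 4.1. Uniqueness

The *$\psi$-variation* of $g$ on an interval is the supremum of $\sum\psi(|g(b_i)-g(a_i)|)$ over finite families of nonoverlapping subintervals $[a_i,b_i]$. If $g$ has modulus $\omega$ and $\psi=\omega^{-1}$, it is at most the length of the interval. By Remark 2.2, Part 1 of the theorem is therefore contained in the following.

**Proposition 4.1.** *Let $\kappa:(0,\infty)\to(0,\infty)$ be continuous, nondecreasing, and satisfy (2.3). Set $\psi(h)=h^p\kappa(h)$ and $\psi(0)=0$. If a mirror has finite $\psi$-variation on compact intervals, then $\mathcal S\subseteq W^{1,1}_{\rm loc}$, and $v$ is the unique solution for every target.*

*Proof.* Fix $u\in\mathcal S$. For $I=[a,b]$, define
$$e_I(y)=\Big(|u(b,y)-u(a,y)|-\int_I\frac{dx}{c(x,y)}\Big)^+,\qquad N(I)=\int_{\mathbb R}e_I(y)\,dy .$$
Both are subadditive under subdivision of $I$, and $e_I=0$ off $g(I)$. By Lemma 3.2 and Proposition 3.3, it suffices to prove $N(I_0)=0$ for each compact interval $I_0$.

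*Step 1: Reflection.* Let $y<y^*=\max_Ig$ and $y'=2y^*-y$. The segment $I\times\{y'\}$ misses $\Gamma$, and $c(x,y')\ge c(x,y)$ for all $x\in I$. Applying (3.1) to this segment and to two vertical ones gives
$$e_I(y)\le\int_y^{2y^*-y}\Big(\frac1{c(a,s)}+\frac1{c(b,s)}\Big)ds. \tag{4.1}$$
Integrating over $y\in g(I)$, we get
$$N(I)\le C(\operatorname{osc}_Ig)^p. \tag{4.2}$$

*Step 2: Deleting an interval at an extremum.* Call $P=[a,b]$ an *$h$-turn* if $g(a)=g(b)$ and $\max_P|g-g(a)|\ge h$. We claim that for $0<t\le h/2$, each $h$-turn contains an interval $W=[a',b']$ with $|g(b')-g(a')|=t$ and
$$N(P)\le N([a,a'])+N([b',b])+8t^2h^{-\alpha}. \tag{4.3}$$

By symmetry, assume $y^*=\max_Pg\ge g(a)+h$. Let $a'$ be a maximum point, and let $b'$ be the first later point where $g=y^*-t$.

- If $y<y^*-t$, then $e_W(y)=0$, so $e_P(y)\le e_{[a,a']}(y)+e_{[b',b]}(y)$.
- If $y^*-t\le y<y^*$, then (4.1) gives $e_P(y)\le4t(h/2)^{-\alpha}$.
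- If $y>y^*$, then $e_P(y)=0$.

Integration proves (4.3).

*Step 3: Choice of scales.* Fix $\varepsilon>0$ and an integer $B$ with $(3B+1)B^{-p}\le1/2$. Let $h_0>\operatorname{osc}_{I_0}g$ and $h_n=h_0B^{-n}$. Extend $\kappa$ continuously to $0$, and let $\sigma_n$ be the largest $\sigma\in[0,1/2]$ with
$$\sigma^\alpha\le\varepsilon\kappa(\sigma h_n).$$
The sequence $\sigma_n$ is nonincreasing. We claim that
$$\sum_n\sigma_n^2=\infty. \tag{4.4}$$
Otherwise $s_n=\sigma_n+B^{-n}$ is square summable, and $\sigma_n<s_n\le1/2$ for large $n$. For those $n$,
$$\varepsilon\kappa(h_0B^{-2n})\le\varepsilon\kappa(s_nh_n)<s_n^\alpha .$$
Then $\sum_n\kappa(h_0B^{-2n})^{2/\alpha}<\infty$, contrary to (2.3).

In particular, every $\sigma_n$ is positive. The numbers $t_n=\sigma_nh_n$ satisfy
$$t_n^2h_n^{-\alpha}=\sigma_n^2h_n^p=\sigma_n^\alpha t_n^p\le\varepsilon\psi(t_n). \tag{4.5}$$

*Step 4: Iteration.* We construct finite families $\mathcal F_n$ of nonoverlapping intervals on which $g$ oscillates by at most $3h_n$. Set $\mathcal F_0=\{I_0\}$.

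Given $I\in\mathcal F_{n-1}$, let $x_0$ be its left endpoint. Let $x_{i+1}$ be the first point of $I$ after $x_i$ where $|g-g(x_i)|=h_n$, as long as there is one. This divides $I$ into a finite number $k$ of *steps* $[x_i,x_{i+1}]$ and one remainder. On each of these $k+1$ intervals, $g$ oscillates by at most $2h_n$.

Since $\operatorname{osc}_Ig\le3Bh_n$, any $3B+1$ consecutive steps include two adjacent ones with opposite increments. Their union is an $h_n$-turn with oscillation at most $3h_n$. We may therefore select $\lfloor k/(3B+1)\rfloor$ nonoverlapping turns of this kind. In each one, apply Step 2 with $t=t_n$, delete $W$, and replace the two steps by the two intervals that remain. Doing this for every $I\in\mathcal F_{n-1}$ gives $\mathcal F_n$.

Let $m_n=\#\mathcal F_n$, and let $\tau_n$ be the number of turns selected at stage $n$. Then $m_n\le(3B+1)(m_{n-1}+\tau_n)$. With $X_n=m_nh_n^p$ and $Y_n=\tau_nh_n^p$, this gives
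$$X_n\le\tfrac12X_{n-1}+(3B+1)Y_n. \tag{4.6}$$
The deleted intervals from all stages are nonoverlapping. If $V$ is the $\psi$-variation of $g$ on $I_0$, then (4.5) gives
$$\sum_{n\ge1}\sigma_n^2Y_n\le\varepsilon\sum_{n\ge1}\tau_n\psi(t_n)\le\varepsilon V. \tag{4.7}$$

Multiply (4.6) by $\sigma_n^2$, use $\sigma_n\le\sigma_{n-1}$, and sum. By (4.7), $\sum\sigma_n^2X_n<\infty$. So (4.4) forces $\liminf X_n=0$. On the other hand, (4.2), (4.3), (4.5), and (4.7) give
$$N(I_0)\le\sum_{I\in\mathcal F_n}N(I)+8\sum_{j=1}^n\sigma_j^2Y_j\le CX_n+8\varepsilon V .$$
Thus $N(I_0)\le8\varepsilon V$ for every $\varepsilon>0$. ∎

### 4.2. Nonuniqueness

Let $\psi$ and $\kappa$ be as in Remark 2.2, and assume (2.3) fails. Then
$$\sum_{n\ge0}\kappa(2^{-n})^{2/\alpha}<\infty. \tag{4.8}$$
We first build a function $G$ and a tree for Lemma 3.5. We then reparametrize $G$ to obtain the required modulus.

*Step 1: Tents.* A *tent of width $h$* is a continuous function $\rho$ that vanishes off an interval $J$ of length $h$ and is affine on each side of an apex in $J$. We require the apex to be at distance at least $h/4$ from $\partial J$, and $h^\beta\le\max\rho\le2h^\beta$. Thus
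$$|\rho'|\le8h^{-\alpha},\qquad\rho\ge h^{-\alpha}\operatorname{dist}(\cdot,\partial J)\ \text{ on }J,\qquad\tfrac12h^p\le\int\rho\le h^p. \tag{4.9}$$
The *core* of $\rho$ is the set $\{\rho\ge\frac12\max\rho\}$.

Fix $\delta=\delta(\alpha)>0$ so small that $(2\delta)^{-\beta}\ge3$ and that $\Phi=\delta\rho^{1/\beta}$ is $\frac12$-Lipschitz for every tent $\rho$. Cut $J$ at the apex, and keep bisecting each interval $E$ with $|E|>\min_E\Phi$. The intervals that are not bisected form a sequence $E_k=[y_k,y_{k+1}]$, $k\in\mathbb Z$, which covers the interior of $J$. The parent of $E_k$ was bisected and $\Phi$ is $\frac12$-Lipschitz, so
$$\Phi/3\le|E_k|\le\Phi\quad\text{on }E_k. \tag{4.10}$$

Let $\Lambda_k$ equal $1$ at $y_k$, vanish off $(y_{k-1},y_{k+1})$, and be affine on $E_{k-1}$ and on $E_k$. Put $\ell_k=y_{k+1}-y_{k-1}$. Then $\rho=\sum_k\rho(y_k)\Lambda_k$. From (4.10) and $\Phi\le h/4$ we get
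$$|E_{k-1}|,\,|E_k|\ge\ell_k/4,\qquad\ell_k\le h/2,\qquad3\le\rho(y_k)\ell_k^{-\beta}\le C. \tag{4.11}$$

*Step 2: The tree.* A node $Q$ consists of a tent $\rho_Q$ with support $J_Q$, an interval $I_Q$ of length $\int\rho_Q$, and an entry point $y_Q^-$ and exit point $y_Q^+$ in the core. At the root, take a symmetric tent centered at $0$, of width $h_O\le1$ to be chosen later. Let $y_O^\pm=0$ and $\min I_O=0$.

To define the children of $Q$, apply Step 1 to $\rho=\rho_Q$. Choose $i,j$ with $\Lambda_i(y_Q^-)\ge\frac12$ and $\Lambda_j(y_Q^+)\ge\frac12$. By (4.10),
$$\ell_i,\ \ell_j\ge h_Q/C. \tag{4.12}$$
Visit the indices in three successive runs:
$$i,\ i-1,\ i-2,\dots;\qquad\dots,-1,\ 0,\ 1,\dots;\qquad\dots,\ j+2,\ j+1,\ j .$$
Give each visit in the first and third runs the weight $1/3$. Give the visit to $k$ in the second run the weight that makes the total weight of $k$ equal to $1$. All weights are then at least $1/3$.

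For a visit to $k$ of weight $w$, divide $w\rho(y_k)\Lambda_k$ into $\lfloor w\rho(y_k)\ell_k^{-\beta}\rfloor$ equal summands. By (4.11), there are between $1$ and $C$ summands, and each is a tent of width $\ell_k$. These tents, in the order of the visits, are the children. We call $k$ their *index*.

Place the intervals $I_R$ in $I_Q$ in the same order. They cover $I_Q$ except for the two points that separate the runs. The first child enters at $y_Q^-$ and the last exits at $y_Q^+$. The cores of consecutive children intersect, and we take a common point as the exit of one and the entry of the next.

Condition (C1) holds by construction. Moreover, for every $\lambda>0$,
$$\sum_{R\prec Q,\ h_R^\beta\le\lambda h_Q^\beta}h_R\le C\lambda h_Q. \tag{4.13}$$
Indeed, (4.10) gives $\rho_Q\le Ch_R^\beta$ on $J_R$. By (4.9), the intervals $J_R$ in the sum therefore lie within $C\lambda h_Q$ of $\partial J_Q$. No point belongs to more than $C$ of them.

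To check (C2), write $F_Q(s,\cdot)=\sum_kw_k(s)\rho(y_k)\Lambda_k$ with $0\le w_k\le1$. If $k\notin\{i,j-1\}$, each run either omits both $k$ and $k+1$, or visits them consecutively with equal weights. Hence $w_k(s)=w_{k+1}(s)$, unless $k\in\{i,j-1\}$ or $s\in I_R$ for a child $R$ of index $k$ or $k+1$.

When $w_k=w_{k+1}$, the slope on $E_k$ is at most $8h_Q^{-\alpha}$ in absolute value. In the exceptional cases it is at most $\max_{E_k}\rho/|E_k|\le C|E_k|^{-\alpha}$. By (4.11) and (4.12), this is at most $Ch_Q^{-\alpha}$ if $k\in\{i,j-1\}$. In the other exceptional case it is at most $Ch_R^{-\alpha}$, and $E_k\subseteq J_R$. So (C2) holds with $M=C$.

*Step 3: The function $G$.* Let $G_0\equiv0$. We obtain $G_{n+1}$ by modifying $G_n$ on each $I_Q$ of generation $n$. On each $I_R$ with $R\prec Q$, the new function goes affinely from $y_R^-$ to $y_R^+$. At the two remaining points it equals $\min J_Q$ and $\max J_Q$, respectively.

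Each modification is continuous, preserves the endpoint values, and has size at most $h_Q$. In each generation $\sum h_Q^p<\infty$. So the $G_n$ are continuous, and they converge uniformly to a function $G$. We have $G(I_Q)\subseteq J_Q$, and $G$ equals $y_Q^\pm$ at the endpoints of $I_Q$.

If $b$ is an endpoint of $I_Q$, then
$$|G(s)-G(b)|\le C|s-b|^{1/p}\quad\text{for }s\in I_Q. \tag{4.14}$$
To see this for $s\ne b$, follow the chain of descendants of $Q$ whose intervals contain $b$. Let $R$ be the last one, possibly $Q$ itself, with $s\in I_R$. The left side of (4.14) is at most $h_R$. The interval of the next descendant lies between $s$ and $b$, so (4.9) and (4.12) give $|s-b|\ge h_R^p/C$.

*Step 4: Reparametrization.* For the rest of this section, $C$ may depend on $\omega$, but not on $h_O$. Put $\sigma_Q=\kappa(h_Q)^{1/\alpha}$. For $R\prec Q$, define
$$d_R=\begin{cases}\sigma_Qh_Q^\beta h_R&\text{if }h_R^\beta\le\sigma_Qh_Q^\beta,\\0&\text{otherwise.}\end{cases}$$
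Since $h_R^p\le2|I_R|$, in both cases
$$\sigma_Qh_Q^\beta h_R\le2|I_R|+d_R. \tag{4.15}$$
If $Q$ is in generation $n$, then (4.13) gives
$$\sum_{R\prec Q}d_R\le C\sigma_Q^2h_Q^p\le C\kappa(2^{-n})^{2/\alpha}|I_Q|.$$
By (4.8), $D:=|I_O|+\sum_Rd_R\le Ch_O^p$.

We insert a pause of length $d_R$ at the midpoint $s_R$ of each $I_R$. That is, let $\pi:\mathbb R\to\mathbb R$ be the continuous nondecreasing generalized inverse of $s\mapsto s+\sum_{s_R\le s}d_R$, and set $g_0=G\circ\pi$. Then $g_0$ vanishes outside $(0,D)$. We claim that $g_0$ has modulus $C\omega$.

Let $0\le x<x'\le D$, and put $r=x'-x$, $s=\pi(x)$, and $s'=\pi(x')$. We may assume $s<s'$. Then
$$r\ge s'-s+\sum_{I_R\subseteq[s,s']}d_R. \tag{4.16}$$
Choose $Q$ of maximal generation with $[s,s']\subseteq I_Q$, and write $h=h_Q$ and $\sigma=\sigma_Q$. The interval $[s,s']$ consists of three parts, any of which may be absent: a final part of one child interval, a middle part made up of whole child intervals and at most two further points, and an initial part of another child interval.

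Admissibility gives $\xi^{1/p}\le\omega(\xi)/\omega(1)$ for $\xi\le1$. Since $s'-s\le\min\{1,r\}$, (4.14) bounds the increments of $G$ on the two outer parts by $C\omega(r)$.

Let $t\le h$ be the absolute increment of $G$ on the middle part. It is at most $\sum h_R$, summed over the children in that part. By (4.15) and (4.16),
$$\sigma h^\beta t\le2r .$$
Next, split the same sum according to whether $h_R^\beta\le\lambda h^\beta$. By (4.13) and $h_R^p\le2|I_R|$, we get $t\le C\lambda h+2r/(\lambda h^\beta)$. Minimizing over $\lambda>0$ gives
$$t^2h^{-\alpha}\le Cr .$$
These two bounds imply
$$\psi(t)\le\kappa(h)\,t^p=\sigma^\alpha t^{2-\alpha}=(\sigma h^\beta t)^\alpha\,(t^2h^{-\alpha})^\beta\le Cr .$$
By admissibility, $t\le\omega(Cr)\le C\omega(r)$. This proves the claim.

*Step 5: The mirror.* Take $h_O$ so small that $D\le1/2$. Let $\tilde g$ be the $1$-periodic function equal to $g_0$ on $[0,D]$ and to $\min\{x-D,\,1-x\}^{1/p}$ on $[D,1]$. It has modulus $K\omega$ for some $K\ge1$ independent of $h_O$. The mirror $g=\tilde g/K$ therefore has modulus $\omega$.

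Let $u$ be given by Lemma 3.5, and set $\hat u(x,y)=K^{-\beta}u(\pi(x),Ky)$. This function vanishes outside $\Pi=[0,D]\times K^{-1}J_O$. It satisfies (i) and (ii) with $g$ in place of $G$. So $\hat u\in\mathcal S$, and $\max\hat u\ge h_O^\beta/C$.

Put $\zeta=h_O^{(1+p)/2}$. As $h_O\downarrow0$, we have $D\ll\zeta\ll h_O\ll\zeta^{1/p}$. On the segment $\{D+\zeta\}\times K^{-1}J_O$, the speed is then at least $\zeta^{\alpha/p}/C$. Joining points of $\Pi$ by way of this segment and using Lemma 3.1, we get
$$\operatorname{diam}_T\Pi\le C\zeta^\beta+Ch_O\zeta^{-\alpha/p}=o(h_O^\beta).$$
Fix $h_O$ so that $\max\hat u>\operatorname{diam}_T\Pi$. Every compact target misses some integer horizontal translate of $\Pi$. Since $g$ is periodic, Lemma 3.4 proves Part 2. ∎

## 5. Reflected Brachystochrone Problem

For $\alpha=1/2$ we have $p=3/2$ and $2/\alpha=4$, and the HJBE is
$$\sqrt{|y-g(x)|}\;|Dw(x,y)|-1=0. \tag{5.1}$$

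**Corollary 5.1.** *For (5.1), the following hold:*

1. *If $\omega$ is admissible, then $v$ is the unique solution for all mirrors with modulus $\omega$ and all targets if and only if $\int_0^1r^3\omega(r)^{-6}\,dr=\infty$.*
2. *Let $\omega(r)=r^{2/3}\log^\gamma(A+1/r)$, where $\gamma\ge0$ and $\log A>3\gamma/2$. This modulus guarantees uniqueness if and only if $\gamma\le1/6$.*
3. *Uniqueness holds for every target if the mirror has locally finite $3/2$-variation. In particular, it holds if the mirror is locally $2/3$-Hölder.*
4. *There is a periodic mirror, Hölder continuous of every order below $2/3$, for which every compact target admits a continuum of solutions.*

*Proof.* Part 1 is Theorem 2.1. The modulus in Part 2 is admissible, and its integral behaves like $\int_0dr/(r\log^{6\gamma}(1/r))$. Part 3 is Proposition 4.1 with $\kappa\equiv1$. For Part 4, apply Theorem 2.1 to the modulus with $\gamma=1$. ∎

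**Remark 5.2.** For any mirror and any $\alpha\in(0,1)$, the functions $c_n(z)=\sup_{z'}\{c(z')-n|z-z'|\}$ are Lipschitz and decrease to $c$ locally uniformly. The dynamics $c_n(z)a$, $|a|\le1$, show that $f(z,a)=c(z)a$ with Lagrangian $\ell\equiv1$ is a convex Lipschitz upper envelope in the sense of [11], Definition 2.2. The travel time is continuous by Lemma 3.1. So our counterexamples satisfy every hypothesis of Theorem 2.1 of [11] except coercive transience. That hypothesis therefore cannot simply be omitted, even for an isotropic problem with a singleton target.

## 6. Two extensions of the main result

Theorem 2.1 concerns the worst mirror with a given modulus. We now determine what happens for fractional Brownian mirrors. We then apply the uniqueness argument to more general dynamics and Lagrangians.

### 6.1. Uniqueness characterizations for fractional Brownian mirrors

Let $g$ be a two-sided fractional Brownian motion with Hurst index $H\in(0,1)$. Almost surely it is a mirror, and it is locally Hölder of every order below $H$.

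**Theorem 6.1.** *Almost surely, the following hold:*

1. *If $H\ge1/(2-\alpha)$, then $v$ is the unique solution for every target.*
2. *If $H<1/(2-\alpha)$, then every target that does not contain $\Gamma$ admits a continuum of solutions.*

For the RBP the critical index is $2/3$. Ordinary Brownian motion falls under Part 2 for every $\alpha$.

We use two known facts.

(F1) Almost surely $g$ has finite $\Psi$-variation on compact intervals, where $\Psi(h)\sim h^{1/H}(\log\log(1/h))^{-1/(2H)}$ as $h\downarrow0$ (cf. [3], Th. 1.2, and the earlier work cited there).

(F2) For compact intervals $I\subset\mathbb R\setminus\{0\}$, the occupation measure of $g|_I$ has a continuous density $L_I$. This local time is additive in $I$, vanishes off $g(I)$, and has integral $|I|$. For all small $\gamma>0$ and even $n$,
$$\mathbb E|L_I(y)-L_I(y')|^n\le C_n|I|^{n(1-H-\gamma H)}|y-y'|^{n\gamma}.$$
Here $|y-y'|\le1$, $|I|<1$, and $I$ lies in a fixed compact subset of $\mathbb R\setminus\{0\}$ (cf. [1], Th. 3.1 and Lem. 3.10, with $N=d=1$).

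*Proof of Theorem 6.1.* Let $H\ge1/p$. The function $\kappa(h)=\log^{-\alpha/2}(e+1/h)$ satisfies (2.3), and $h^p\kappa(h)=O(\Psi(h))$ as $h\downarrow0$. Part 1 follows from (F1) and Proposition 4.1.

Now let $H<1/p$. Fix a small $\gamma>0$. Constants $C$, and those implicit in $O(\eta)$, may now depend on $\alpha$, $H$, and $\gamma$. Let $\eta>0$ be small in terms of these three numbers, and put $\varepsilon=\eta^2/5$.

*Step 1: Pathwise estimates.* Apply (F2) with $\gamma+\varepsilon/2$ in place of $\gamma$ and with $n$ large. Kolmogorov's criterion in $y$ and the Borel–Cantelli lemma then give the following. Almost surely, in each compact subset of $\mathbb R\setminus\{0\}$, all dyadic intervals $I$ of sufficiently small length $r$ satisfy
$$\operatorname{osc}_Ig\le r^{H-\varepsilon},\qquad|L_I(y)-L_I(y')|\le r^{1-H-\gamma H-\varepsilon}|y-y'|^\gamma. \tag{6.1}$$
Since $L_I$ vanishes off $g(I)$ and has integral $r$, it follows that
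$$r^{1-H+\varepsilon}\le\max L_I\le r^{1-H-2\varepsilon},\qquad\operatorname{osc}_Ig\ge r^{H+2\varepsilon}. \tag{6.2}$$
Fix such a path and a target that does not contain $\Gamma$. Choose $x_0\ne0$ with $(x_0,g(x_0))\notin\mathcal T$.

*Step 2: The tree.* Let $I_O\ni x_0$ be a dyadic interval whose length $r_0$ is small enough for the estimates below. Choose powers of two $r_n$ with $r_n^{1+2\eta}\le r_{n+1}\le r_n^{1+\eta}$. The nodes of generation $n$ are the dyadic subintervals $I_Q\subseteq I_O$ of length $r_n$. Set
$$h_n=r_n^{H-\varepsilon},\qquad\lambda_n=r_n^{1-H+\eta},\qquad K_n=\lambda_n\,r_n^{-H-(\eta+\varepsilon)/\gamma}.$$
Then $h_{n+1}\le h_n/2$. Choose $J_Q\supseteq g(I_Q)$ of length $h_n$, write $L_Q=L_{I_Q}$, and define
$$\varphi_Q(y)=\Big(\inf_{y'}\{L_Q(y')+K_n|y-y'|\}-\lambda_n\Big)^+ .$$
This function is $K_n$-Lipschitz. By (6.1), $|L_Q(y)-L_Q(y')|\le\max\{\lambda_n,K_n|y-y'|\}$. Hence
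$$L_Q-2\lambda_n\le\varphi_Q\le(L_Q-\lambda_n)^+. \tag{6.3}$$

Let $\nu$ be the number of children $R$ of $Q$ for which $g(I_R)$ contains a given $y$. On their intervals we have $|g-y|\le h_{n+1}$. So (6.2) gives $\nu r_{n+1}\le2h_{n+1}r_n^{1-H-2\varepsilon}$, and therefore
$$2\nu\lambda_{n+1}\le4r_{n+1}^{\eta-\varepsilon}\,r_n^{1-H-2\varepsilon}\le4r_n^{\varepsilon}\lambda_n\le\lambda_n .$$
By (6.3) and additivity,
$$\Sigma_Q:=\sum_{R\prec Q}\varphi_R\ge(L_Q-\lambda_n)^+\ge\varphi_Q.$$
Define $\rho_O=\varphi_O$ and $\rho_R=\rho_Q\varphi_R/\Sigma_Q$, with value $0$ where $\Sigma_Q=0$. By induction, $\rho_Q\le\varphi_Q\le\Sigma_Q$, and (C1) holds.

*Step 3: The derivative bound.* For any coefficients $a_R\in[0,1]$, the function $\sum_{R\prec Q}a_R\rho_R$ lies between $0$ and $\rho_Q$, so it is continuous. The quotient rule on $\{\Sigma_Q>0\}$ and the inequality $\rho_Q\le\Sigma_Q$ give
$$\operatorname{Lip}\Big(\sum_{R\prec Q}a_R\rho_R\Big)\le\operatorname{Lip}\rho_Q+2\frac{r_n}{r_{n+1}}K_{n+1}. \tag{6.4}$$
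Both $K_n$ and $(r_n/r_{n+1})K_{n+1}$ have the form $r_n^{1-2H+O(\eta)}$. They are thus at most $r_n^\mu h_n^{-\alpha}$, where $\mu=1-pH-C\eta$. Since $pH<1$, we have $\mu>0$ for small $\eta$.

Iterating (6.4) proves (C2) with $M=Cr_0^\mu$. Also, $\max\rho_O\ge\lambda_0$ by (6.2) and (6.3). Lemma 3.5 now gives a $u\in\mathcal S$ that vanishes outside $\Pi=I_O\times J_O$ and satisfies
$$\max u\ge\lambda_0r_0^{-\mu}/C=r_0^{\beta H+O(\eta)}/C .$$

*Step 4: The diameter.* Let $\chi=(1+H)/2$. Take a dyadic interval $I'\supseteq I_O$ with length between $r_0^\chi$ and $2r_0^\chi$. By (6.2), $\operatorname{osc}_{I'}g\ge r_0^{\chi(H+2\varepsilon)}\ge3h_0$. So some $x\in I'$ satisfies
$$\operatorname{dist}(g(x),J_O)\ge r_0^{\chi(H+2\varepsilon)}/3.$$
Joining points of $\Pi$ by way of $\{x\}\times J_O$ and using Lemma 3.1, we get
$$\operatorname{diam}_T\Pi\le Cr_0^{\beta\chi}+Cr_0^{H-\alpha\chi H+O(\eta)} .$$
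Because $H<\chi<1$, both $\beta\chi$ and $H-\alpha\chi H$ exceed $\beta H$. For $\eta$ small, and then $r_0$ small, we conclude that $\max u>\operatorname{diam}_T\Pi$ and $\Pi\cap\mathcal T=\emptyset$. Lemma 3.4 completes the proof. ∎

### 6.2. Uniqueness characterizations for fully nonlinear data

Let $A$ be a compact metric space, and let $f:\mathbb R^2\times A\to\mathbb R^2$ and $\ell:\mathbb R^2\times A\to\mathbb R$ be continuous. Let $v_{f,\ell}$ be the infimal cost $\int\ell\,dt$ of reaching $\mathcal T$, taken over all measurable controls and all of their trajectories.

**Theorem 6.2.** *Let $g$ satisfy the hypotheses of Proposition 4.1. Assume that for some $K\ge1$ and all $z$,*
$$0\le\ell\le K,\qquad\{\xi:|\xi|\le c(z)/K\}\subseteq f(z,A)\subseteq\{\xi:|\xi|\le Kc(z)\}.$$
*If $w\in C(\mathbb R^2)$ vanishes on $\mathcal T$ and is a viscosity subsolution of*
$$\max_{a\in A}\{-f(z,a)\cdot Dw(z)-\ell(z,a)\}=0\quad\text{on }\mathbb R^2\setminus\mathcal T,$$
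*then $w\le v_{f,\ell}$.*

*Proof.* The first inclusion gives $w/K^2\in\mathcal S$. By Proposition 4.1 and Lemma 3.2, $|w(z)-w(z')|\le K^2T(z,z')$.

Let $\phi$ be a trajectory of $f$ with control $a(\cdot)$ and exit time $\tau$. The second inclusion gives
$$|w(\phi(t'))-w(\phi(t))|\le K^3\int_t^{t'}\mathbf 1_{\{\phi(s)\notin\Gamma\}}\,ds\qquad\text{for }0\le t<t'\le\tau .$$
So $w\circ\phi$ is Lipschitz, and its derivative vanishes at almost every time at which $\phi\in\Gamma$.

Off $\Gamma\cup\mathcal T$, the function $w$ is locally Lipschitz, and almost everywhere it satisfies $-f(z,a)\cdot Dw\le\ell(z,a)$ for all $a$. Its mollifications satisfy this inequality up to an error that tends to zero locally uniformly. Hence $-(w\circ\phi)'\le\ell(\phi,a)$ at almost every remaining time. Integrating over $[0,\tau]$ and infimizing proves the theorem. ∎

The proof of Theorem 2.1 of [11] uses coercive transience only to obtain the inequality $w\le v_{f,\ell}$ (cf. [11], Sect. 6.1). For data as in Theorem 6.2 that satisfy its other hypotheses, that theorem therefore holds without transience.
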